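# The Price of Fairness in Vertical Federated Learning: Tight Round Complexity for Arbitrary Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair vertical federated learning (VFL) trains a model on features held by different parties, subject to a bound $\varepsilon$ on the difference of equal opportunities. We determine, up to logarithmic factors, the worst-case number of communication rounds needed to find a $\delta$-stationary point of this problem for logistic regression with a unit ridge penalty. We assume $21\delta\le\varepsilon\le1/4$, and that the feature second-moment matrices have operator norm at most a suitable $S=O(1+\varepsilon\log^2(1/\delta))$. Without the fairness constraint, polylogarithmically many rounds suffice. With it, the answer is $\tilde\Theta(\delta^{-3})$. The lower bound is unconditional. For every fixed $\gamma>0$, it applies to all randomized protocols that exchange at most $n^{2-\gamma}$ bits, with unlimited local computation, on datasets with $n=\mathrm{poly}(1/\delta)$ samples and at most $n$ features. Such a dataset can be pooled with $\tilde O(n^2)$ bits. The upper bound uses one local update per iteration. In the worst case, therefore, a single fairness constraint raises the round complexity exponentially, and local updates can save only logarithmic factors.

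**Index Terms:** vertical federated learning, fairness, communication complexity, lower bounds

## 1 Introduction

In vertical federated learning, several organizations hold different features of the same individuals and train a joint model without pooling their records. For example, a lender and a retailer may build a credit model together. If the model must treat two protected groups alike, the training problem acquires a constraint that neither organization can evaluate alone.

Liu et al. [1] formulated this task as loss minimization under a bound on the difference of equal opportunities (DEO) [2]. Their asynchronous descent-ascent method reaches a $\delta$-stationary point in $O(\delta^{-4})$ rounds, with a constant that depends on the largest dual iterate. The method allows several local updates per round, but its guarantee does not improve with their number. Liu et al. left open whether such updates give a provable gain.

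Well-conditioned logistic regression without the constraint takes only $O(\log(1/\delta))$ rounds. It is natural to ask whether the gap comes from fairness itself or from the algorithm.

Two features of VFL make this difficult to answer. First, the parties are not gradient oracles. Each knows its entire feature block and can send any function of it, so oracle lower bounds do not apply. Second, the problem is rigid. The model is linear, the loss is logistic, and the objective is strongly convex. The only nonconvexity is one difference of two average losses, so a hard instance must be built from the data alone.

We make three contributions. Throughout, the ridge coefficient is one and the feature second moments are bounded in operator norm.

First, we prove that $\tilde\Omega(\delta^{-3})$ rounds are necessary for every randomized protocol that exchanges at most $n^{2-\gamma}$ bits. The hard datasets have two data parties, balanced groups and labels, $n=\mathrm{poly}(1/\delta)$ samples and at most $n$ features. The result covers $21\delta\le\varepsilon\le1/4$. The condition number of the objective is $O(1+\varepsilon\log^2(1/\delta))$, which is constant when $\varepsilon\le\log^{-2}(1/\delta)$.

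Second, we match this bound with a federated version of the classical prox-linear method. It returns an exactly $\varepsilon$-fair model, assumes no bound on the multipliers, and makes one local update per iteration. On this class, the question about local updates thus has a negative worst-case answer, up to logarithmic factors.

Third, we determine the effect of a constraint qualification. If the constraint gradient has norm at least $\omega$ at unfair models, the complexity is $\tilde\Theta(\omega^{-1}\delta^{-2})$. This holds for $\delta\le\omega\le1/\mathrm{polylog}(1/\delta)$ and $\varepsilon\ge21\omega$. The exponential gap therefore persists for regular constraints.

Section 2 reviews related work and Section 3 defines the problem. Section 4 gives the algorithm and the lower bound, and Section 5 concludes. The lower bound is proved in the appendices.

## 2 Related Works

### 2.1 Fair Model Training

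Donini et al. [2] introduced the loss-based DEO constraint and replaced it by a convex surrogate for training. Khalili et al. [3] reduced a related equalized-loss problem to convex problems under additional assumptions. Woodworth et al. [4] proved conditional computational hardness for learning accurate fair predictors. Our result concerns communication, needs no complexity assumption, and already holds for finding a stationary point.

### 2.2 Communication Complexity and VFL

VFL algorithms reduce communication through local updates [5], compression [6] and saddle-point reformulations [7]. The round lower bounds of Arjevani and Shamir [8] and of Sun and Hong [9] restrict how iterates are generated in multi-round protocols. So do those of Chen et al. [10], who treat convex problems with partitioned features. Alistarh and Korhonen [11] bound the number of bits that unrestricted protocols need for global minimization.

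For stationary points, Carmon et al. [12] proved the optimal oracle lower bound in the unconstrained case. Recent work gives oracle lower bounds for nonconvex-concave problems [13], [14], [15]. These results use purpose-built objectives and limit access to them. We know of no earlier lower bound on the rounds that unrestricted protocols need for fair VFL.

Our proof draws on several known ideas. The landscape adapts the chain of [12], and the underlying communication problem is a form of pointer chasing [16]. We use the lifting theorem of Chattopadhyay et al. [17]. The test in Lemma 1 is inspired by Fourier checking [18] and periodic neurons [19]. We also use auxiliary coordinates [20], Fourier ridge approximation [21], and Gaussian embeddings in the spirit of [22]. The algorithm is an instance of the exact-penalty prox-linear approach [23].

## 3 Problem Formulation

### 3.1 Basic Setup of Fair VFL

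There are $n$ samples with features $X_i\in\mathbb R^m$, labels $Y_i\in\{\pm1\}$, and group memberships in $\{a,b\}$. The coordinates of $X_i$ and of the model $\theta$ are divided among $K\ge2$ data parties. The server and the active parties know the labels and groups. The other parties are passive.

Let $\mathcal N^a$ and $\mathcal N^b$ be the nonempty sets of positively labeled samples in the two groups. With $l(z)=\log(1+e^{-z})$, define

$$L(\theta)=\frac1n\sum_{i=1}^n l(Y_iX_i^T\theta)+\frac12\|\theta\|^2,$$

$$D(\theta)=\frac1{|\mathcal N^a|}\sum_{i\in\mathcal N^a}l(X_i^T\theta)-\frac1{|\mathcal N^b|}\sum_{i\in\mathcal N^b}l(X_i^T\theta).$$

A model is *$\varepsilon$-fair* if $|D(\theta)|\le\varepsilon$. The task in [1] is to minimize $L$ over such models.

**Definition 1 (Stationarity).** A pair $(\theta,(\lambda_1,\lambda_2))$ with $\lambda_1,\lambda_2\ge0$ is *$\delta$-stationary* if

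$$\|\nabla L(\theta)+(\lambda_1-\lambda_2)\nabla D(\theta)\|\le\delta,$$

$$|\min\{\lambda_1,\varepsilon-D(\theta)\}|\le\delta,\qquad |\min\{\lambda_2,\varepsilon+D(\theta)\}|\le\delta.$$

These are the components of the stationarity gap of [1], for a unit dual step and one local update.

**Assumption 1.** For some $S\ge1$, we have $|\mathcal N|^{-1}\sum_{i\in\mathcal N}X_iX_i^T\preceq SI$ for each $\mathcal N\in\{[n],\mathcal N^a,\mathcal N^b\}$.

Under Assumption 1, $L$ is $1$-strongly convex and $(1+S/4)$-smooth. Also, $D$ is $(S/4)$-smooth and $\|\nabla D\|\le2\sqrt S$. The norms of individual feature vectors may grow with the size of the dataset.

**Definition 2 (Regularity).** An instance is *$\omega$-regular* if $\|\nabla D(\theta)\|\ge\omega$ whenever $\|\theta\|\le2$ and $|D(\theta)|>\varepsilon$. Every instance is $0$-regular.

### 3.2 Protocols

In each round, every participant may send a bit string to every other participant. A message is an arbitrary function of the sender's input, its received messages, and private or shared randomness. Local computation is unlimited. At the end, each party outputs its block of $\theta$ and the server outputs the multipliers. Bounds on rounds and bits are worst-case bounds.

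The model includes any number of local updates between rounds, as well as local preconditioning, sketching and compression.

## 4 Proposed Approach

### 4.1 A Federated Prox-Linear Algorithm

Let $0<\delta\le\min\{1,\varepsilon\}$ and $0\le\omega\le1$. Set

$$\Lambda=\min\{2/\delta,\,5\sqrt S/\omega\},\qquad M=8S\Lambda,\qquad \psi(t)=\Lambda\,(|t|-\varepsilon+\delta/2)_+ .$$

The algorithm decreases the function $L+\psi\circ D$.

**Algorithm 1.** Start at $\theta=0$ and repeat the following steps.

1. Each party sends its $n$ partial predictions to the server.
2. The server computes $D$ and returns the weighted loss derivatives that determine $\nabla L$ and $\nabla D$.
3. Each party forms its blocks of these two gradients and sends their three inner products.
4. The server finds $\lambda\in\partial\psi\big(D-\langle\nabla D,\nabla L+\lambda\nabla D\rangle/M\big)$. Write $g=\nabla L+\lambda\nabla D$.
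5. If $\|g\|\le3\delta/4$, output $\theta$ and $(\lambda_+,(-\lambda)_+)$. Otherwise the server broadcasts $\lambda$, and the parties set $\theta\leftarrow\theta-g/M$.

Step 4 has a solution, since it is the optimality condition of a continuous concave maximization over $[-\Lambda,\Lambda]$.

### 4.2 Convergence Analysis

**Theorem 1 (Upper Bound).** *Suppose that Assumption 1 holds and the instance is $\omega$-regular. Algorithm 1 returns a $\delta$-stationary pair whose model is $\varepsilon$-fair after*

$$O(S\Lambda\delta^{-2})=O\!\left(\frac{S^{3/2}}{\delta^2\max\{\delta,\omega\}}\right)$$

*rounds. Each party communicates $O(n\log(nKS/\delta))$ bits per round.*

*Proof.* We show inductively that $L+\psi(D)$ never exceeds its initial value $\log2$. This gives $\|\theta\|\le2$ and $\|\nabla L\|\le3\sqrt S$.

Put $\zeta=\delta^2/(600S\Lambda^2)$. All transmitted numbers are polynomially bounded in $nKS/\delta$. Rounding them to $O(\log(nKS/\delta))$ bits therefore makes the computed value of $\|g\|$ accurate to $\delta/4$. It also ensures that the actual step $d$ satisfies, for some $t$,

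$$\|Md+g\|\le\zeta,\qquad \lambda\in\partial\psi(t),\qquad |t-D-\langle\nabla D,d\rangle|\le\zeta .$$

Convexity gives $\psi(t)\le\psi(D)+\lambda(t-D)$. Together with smoothness, this bounds the change in $L+\psi(D)$ by

$$\langle g,d\rangle+\frac M2\|d\|^2+2\Lambda\zeta\le\frac{\zeta^2-\|g\|^2}{2M}+2\Lambda\zeta .$$

If the algorithm continues, then $\|g\|\ge\delta/2$, and the right side is at most $-\delta^2/(100S\Lambda)$. Since $L+\psi(D)\ge0$, the bound on rounds follows.

At termination, $\|g\|\le\delta$ and $|t-D|\le\delta/2$. Hence $\lambda>0$ implies $D\ge\varepsilon-\delta$, and $\lambda<0$ implies $D\le-\varepsilon+\delta$.

It remains to show $|D|\le\varepsilon$. If $\Lambda=2/\delta$, this follows from $\psi(D)\le\log2$. Otherwise, $|D|>\varepsilon$ would force $|\lambda|=\Lambda$. We would then have $\|g\|\ge\Lambda\omega-3\sqrt S>\delta$, a contradiction. ∎

### 4.3 Optimality Analysis

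**Theorem 2 (Lower Bound).** *There is an absolute constant $C$ with the following property. Fix $\gamma\in(0,1)$, and let $\delta$ be sufficiently small in terms of $\gamma$. Suppose that*

$$\delta\le\omega\le\log^{-C}(1/\delta),\qquad 21\omega\le\varepsilon\le\tfrac14,\qquad S\ge\max\{1,\,C\varepsilon\log^2(1/\delta)\}.$$

*Then there is a family of $\omega$-regular instances satisfying Assumption 1, with one active party, one passive party, and common sizes $m\le n\le\delta^{-O(1/\gamma)}$, for which the following holds. Every protocol that exchanges at most $n^{2-\gamma}$ bits, and outputs a $\delta$-stationary pair with probability at least $2/3$ on each instance, uses at least*

$$\frac{1}{\omega\,\delta^2\log^C(1/\delta)}$$

*rounds. This remains true when the labels and groups are public.*

Take the smallest permitted $S$ and $\omega=\delta$. Theorems 1 and 2 then give $\tilde\Theta(\delta^{-3})$ rounds for the class with no regularity assumption. On the same data, gradient descent solves the unconstrained problem in $O(S\log(S/\delta))$ rounds.

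The exponent in the bit budget cannot be raised above two. With $\tilde O(nm)$ bits, the parties can send rounded copies of their features, and the server can run Algorithm 1 alone.

The proof has four steps.

1. The two parties hold shares of a sequence of tables that hides a path. Following the path takes a round per step, unless a large part of the tables is communicated.
2. A shallow network with polylogarithmic operator norms reads the tables. It yields a function whose approximate stationary points all reveal the path.
3. This function is approximated by a signed sum of logistic losses. Positive terms become samples of group $a$, and negative terms become samples of group $b$.
4. One more feature forces the multiplier of every stationary pair to be $\Omega(1/\omega)$. Stationarity of the Lagrangian then implies stationarity of the hidden function.

## 5 Conclusion

For logistic regression with a unit ridge penalty and at most polylogarithmic second moments, a DEO constraint raises the worst-case round complexity of VFL from polylogarithmic to $\tilde\Theta(\delta^{-3})$. On the hard datasets, a protocol can avoid this cost only by communicating nearly as much as it would take to pool the data.

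The hard instances are high-dimensional and have large multipliers. The result does not exclude faster protocols in low dimension or for feature vectors of bounded norm. It also does not cover multipliers smaller than $\min\{|\mathcal N^a|,|\mathcal N^b|\}/n$, for which the Lagrangian is strongly convex. We make no privacy claim for Algorithm 1. The lower bound applies to private and non-private protocols alike.

## Appendix A: Supporting Lemmas and Their Proofs

Let $k$ be a large integer and $r=2^k$. Let $T$ be a large integer with $T\le r^{1/4}$, and put $q=\lfloor r/(\pi k)^2\rfloor$. Exponents in $k^{O(1)}$ are absolute constants.

We use two standard facts [24]. A standard Gaussian $d_1\times d_2$ matrix has all its singular values within $\sqrt{d_2}+t$ of $\sqrt{d_1}$, except with probability $2e^{-t^2/2}$. A uniform sign matrix with $d_1\ge d_2$ has norm $O(\sqrt{d_1})$, except with probability $e^{-\Omega(d_1)}$.

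### A.1 A Hidden Path

For $U\in\mathbb R^{r\times r}$ and $z=(z',z'')\in\{\pm1\}^{2r}$, define

$$\mathrm{score}(z)=\frac1r\sum_{i=1}^r z''_i\cos\big(\pi k(Uz')_i\big).$$

In the *planted distribution*, $z'$ is uniform. Given $z'$, the bits $z''_i$ are independent with means $\cos(\pi k(Uz')_i)$.

**Lemma 1 (A Test That Needs Many Queries).** *There is a matrix $U$ with $\|U\|\le3$ such that:*

*(a) Except with probability $e^{-\Omega(r)}$, a planted string has score at least $1/3$ and a uniform string has score at most $1/16$.*

*(b) Every assignment to at most $q$ coordinates has planted probability at least $1-1/r$ times its uniform probability.*

*Proof.* Draw the entries of $U$ independently from $N(0,1/r)$. Then $\|U\|\le3$ with probability $1-o(1)$.

For fixed $z'$, the entries of $Uz'$ are independent standard Gaussians. By Hoeffding's inequality, the average of $\cos^2(\pi k(Uz')_i)$ is at least $0.4$, except with probability $e^{-\Omega(r)}$. By Markov's inequality, with probability $1-o(1)$ over $U$, this holds for all but an $e^{-\Omega(r)}$ fraction of the $z'$. Hoeffding's inequality over $z''$ now gives (a).

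For (b), let $\nu\in\{0,\pm1\}^r$ have $s$ nonzero entries, where $1\le s\le q$. The entries of $\pi kU^T\nu$ are independent centered Gaussians with variance $\sigma^2=\pi^2k^2s/r\le1$. Each has modulus in $[\sigma/2,\sigma]$ with probability greater than $1/4$. So at least $r/5$ entries do, except with probability $e^{-\Omega(r)}$. There are at most $(2r+1)^q=e^{O(r/k)}$ choices of $\nu$. With probability $1-o(1)$, the property therefore holds for all of them. Fix a matrix $U$ with all these properties.

Condition on at most $q\le r/10$ coordinates of $z'$, and let $|I|=s\le q$. The product $\prod_{i\in I}\cos(\pi k(Uz')_i)$ is the average of $\exp(\mathrm i\pi k\langle U^T\nu,z'\rangle)$ over the vectors $\nu$ with support $I$. Since $\cos t\le e^{-t^2/2}$ on $[0,1]$, its conditional mean has modulus at most

$$\exp\left(-\frac r{10}\cdot\frac{\sigma^2}8\right)\le e^{-k^2s/10}.$$

Expand the conditional probability of an assignment to at most $q$ bits of $z''$. Its ratio to the uniform probability is at least $1-\sum_{s\ge1}(re^{-k^2/10})^s\ge1-1/r$. ∎

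A *path* is a sequence $e_1,\dots,e_T\in\{\pm1\}^k$ with $e_1=(1,\dots,1)$. Consider strings

$$Z_{j,e,p,\sigma}\in\{\pm1\}^{2r},\qquad 1\le j<T,\quad e\in\{\pm1\}^k,\quad p\in[k],\quad\sigma\in\{\pm1\}.$$

An index is *marked* if $e=e_j$ and $\sigma=e_{j+1,p}$. The strings with given $(j,e)$ form a *row*.

In the distribution $\mathcal P_t$, the path is uniform and the strings are independent given the path. Marked strings with $j\le t$ are planted, and all other strings are uniform.

A *parallel decision tree* queries a set of input bits in each step. Its depth is the number of steps.

**Lemma 2 (Query Lower Bound).** *A randomized parallel decision tree of depth at most $T-2$, making at most $Q$ queries to $Z$, outputs $e_T$ under $\mathcal P_{T-1}$ with probability at most*

$$\frac1r+T\left(\frac Q{qr}+\frac kr\right).$$

*Proof.* Fix the tree's randomness. Consider the joint law of the path and the answers in the first $j-1$ steps. Let $d_j$ be the total variation distance between its versions under $\mathcal P_j$ and $\mathcal P_{j-1}$. Then $d_1=0$.

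For $j\ge2$, let $\mathcal E_j$ be the event that these steps query more than $q$ bits of row $(j,e_j)$. The two distributions differ only in $k$ strings of that row. Outside $\mathcal E_j$, Lemma 1(b) bounds the likelihood ratio below by $1-k/r$. Thus

$$d_j\le\mathcal P_{j-1}(\mathcal E_j)+k/r.$$

The event $\mathcal E_j$ is determined by $e_j$ and the answers in the first $j-2$ steps. Hence $\mathcal P_{j-1}(\mathcal E_j)\le\mathcal P_{j-2}(\mathcal E_j)+d_{j-1}$. Under $\mathcal P_{j-2}$, the address $e_j$ is independent of $Z$, so $\mathcal P_{j-2}(\mathcal E_j)\le Q/(qr)$.

It follows that $d_{T-1}\le T(Q/(qr)+k/r)$. Under $\mathcal P_{T-2}$, the tree guesses $e_T$ with probability at most $1/r$. ∎

For two strings in $\{\pm1\}^\beta$, let $\mathrm{IP}$ be $(-1)$ raised to the number of positions where both equal $+1$. We use the following form of the randomized, round-preserving lifting theorem.

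**Lifting theorem ([17, Section 5]).** *There is an absolute constant $c_0$ such that the following holds for large $N$ and $\beta\ge c_0\log N$. Consider a public-coin two-party protocol on $(\{\pm1\}^\beta)^N\times(\{\pm1\}^\beta)^N$ with $R$ messages and $W\le2\beta N$ bits. It can be simulated by a randomized parallel decision tree of depth $O(R)$ with $O(W+1)$ queries. On every input $Z$, the tree's output is within total variation distance $1/20$ of the protocol's transcript on a uniform pair in $(\mathrm{IP}^N)^{-1}(Z)$.*

Our strings contain $N\le r^3$ bits in total. Choose a power of two $\beta=O(k)$ with $\beta\ge\max\{4k,\,c_0\log r^3\}$.

For each $(j,p,\sigma)$, the passive party holds a $2r\beta\times r$ sign matrix $A_{j,p,\sigma}$. The active party holds a matrix $B_{j,p,\sigma}$ of the same shape. Columns are indexed by $e\in\{\pm1\}^k$ and split into $2r$ pieces of length $\beta$. Applying $\mathrm{IP}$ to corresponding pieces of column $e$ defines $Z_{j,e,p,\sigma}$.

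Call $(A,B)$ *valid* for a path if:

- all the matrices have norm at most $k\sqrt{2r\beta}$;
- marked strings have score at least $1/3$;
- unmarked strings have score at most $1/16$.

A valid input determines its path.

**Lemma 3 (Communication Lower Bound).** *For an absolute constant $c>0$, no protocol with at most $cT$ messages and at most $cr^2/(k^2T)$ bits announces $e_T$ with probability at least $2/3$ on every valid input.*

*Proof.* Draw $Z$ from $\mathcal P_{T-1}$, and draw $(A,B)$ uniformly from its preimage. Given $Z$, each piece of $A$ is within $2^{1-\beta}$ of uniform in total variation, and the pieces are independent. So $A$ is within $o(1)$ of uniform, and likewise $B$. By Lemma 1(a) and the norm bound for sign matrices, the input is valid with probability $1-o(1)$.

Lifting such a protocol gives a tree that finds $e_T$ with probability greater than $1/2$. It has depth $O(cT)$ and makes $O(cr^2/(k^2T)+1)$ queries. For small $c$, this contradicts Lemma 2. ∎

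### A.2 A Function Whose Stationary Points Reveal the Path

Fix a valid input. Our variables $y=(y_v)$ are divided into blocks. On a block of length $d$ we use the normalized inner product $\langle y,y'\rangle=d^{-1}\sum_iy_iy'_i$ and its norm $|\cdot|$. In the rest of this appendix, block gradients $\nabla_v$, adjoints and operator norms refer to these inner products. We write $\mathrm{avg}$ for the mean of the entries of a vector.

Fix smooth $10$-periodic functions with values in $[0,1]$ as follows.

- $s=0$ on $[-4,-1]$ and $s=1$ on $[1,4]$.
- $\Psi$ is even and nondecreasing on $[0,4]$. It equals $0$ on $[0,1]$ and $1$ on $[2,4]$.
- $\Phi(x)=(x+5)/10$ on $[-4,4]$.
- $t=0$ on $[-2,1/8]$ and $t=1$ on $[1/4,2]$.
- $g$ is nondecreasing on $[-2,2]$. It equals $0$ on $[-2,1-\frac2{3k}]$ and $1$ on $[1-\frac1{3k},2]$.

Also fix a smooth, $10$-periodic, $1$-Lipschitz function $\mathrm{sat}$ that is the identity on $[-2,2]$. All derivatives of order at most six can be bounded by $k^{O(1)}$.

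There is a scalar block $x_{j,p}$ for each $j\le T$ and $p\le k$. The other blocks are *wires*. Each wire $v$ has a target value $\phi_v$, which is a function of earlier blocks.

Define the $r\times r$ matrix $H_{e,i}=r^{-1}(-1)^{\sum_p i_p(1+e_p)/2}$, where $i\in\{0,1\}^k$. For each stage $j<T$, the wires are listed below, with $j$ suppressed. Functions and products act entrywise.

| Wire | Length | Target value |
|---|---|---|
| $y^{\rm adr}_p$ | $1$ | $s(x_{j,p})$ |
| $y^{\rm gate}_p$ | $1$ | $\Psi(x_{j,p})$ |
| $y^A$ and $y^B$ | $r$ | $\big(\cos(\pi\sum_p i_p\,y^{\rm adr}_p)\big)_{i}$ |
| $y^{\rm and}_{p,\sigma}$ | $2r\beta$ | $s(A_{j,p,\sigma}Hy^A)\,s(B_{j,p,\sigma}Hy^B)$ |
| $y^{\rm xor}_{p,\sigma}=(z',z'')$ | $2r$ | $\cos(\pi\cdot\text{sum of each piece of }y^{\rm and}_{p,\sigma})$ |
| $y^{\rm sc}_{p,\sigma}$ | $r$ | $(2s(z'')-1)\cos(\pi kUz')$ |

Every linear map in the table has norm $k^{O(1)}$. In particular, validity gives $|A_{j,p,\sigma}Hy^A|\le k|y^A|$.

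Let $y^*(x)$ be the assignment in which every wire equals its target. Suppose $1\le|x_{j,p}|\le4$ for all $p$, and put $e=\mathrm{sign}(x_j)$. At $y^*(x)$, both $Hy^A$ and $Hy^B$ are the standard basis vector indexed by $e$. Therefore $y^{\rm xor}_{p,\sigma}=Z_{j,e,p,\sigma}$, and $\mathrm{avg}\,y^{\rm sc}_{p,\sigma}$ is the score of this string.

Write

$$t_{j,p,\sigma}=t(\mathrm{avg}\,y^{\rm sc}_{j,p,\sigma}),\qquad \bar y_j=\frac1k\sum_py^{\rm gate}_{j,p}.$$

For a weight $P\ge1$, define

$$
\begin{aligned}
F(y)={}&-\sum_p\Phi(x_{1,p})-\sum_{j<T}\sum_{p,\sigma}t_{j,p,\sigma}\,g(\bar y_j)\,\Phi(\sigma x_{j+1,p})\\
&+\frac P2\sum_{j,p}(|x_{j,p}|-3)_+^2+P\sum_{\text{wires }v}\mathrm{avg}\Big(\frac{y_v^2}2-\mathrm{sat}(y_v)\phi_v+\frac{\phi_v^2}2\Big).
\end{aligned}
$$

We call the terms in the first line *rewards*.

**Lemma 4 (No Spurious Stationary Points).** *There are $P=k^{O(1)}$ and $\xi=k^{-O(1)}$ such that, if $|\nabla_vF(y)|\le\xi$ for every block $v$, then $\mathrm{sign}(x_T)=e_T$.*

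*Proof.* **Step 1: the wires are accurate.** Put $\rho_v=y_v-\phi_v$. For scalars $y$ and $|\phi|\le1$,

$$|y-\mathrm{sat}'(y)\phi|\ge\tfrac13|y-\phi|,\qquad|\mathrm{sat}(y)-\phi|\le|y-\phi|.$$

For the first inequality, the left side equals $|y-\phi|$ when $|y|\le2$, and is at least $|y|-1$ otherwise. The second holds because $\mathrm{sat}(\phi)=\phi$.

Thus the penalty of wire $v$ has gradient of norm at least $P|\rho_v|/3$ in $y_v$. Its gradient in each input block has norm at most $k^{O(1)}P|\rho_v|$. The rewards have block gradients of norm $k^{O(1)}$. The network has constant depth, and each block feeds $O(k)$ wires. For $\xi\le1$, backward induction gives

$$P|\rho_v|\le k^{c_1}\tag{1}$$

with an absolute constant $c_1$ independent of $P$ and $\xi$.

If $g(\bar y_j)=0$, the rewards have zero gradient in the score wires of stage $j$. The same induction then gives

$$P|\rho^{\rm adr}_{j,p}|\le k^{c_1}\xi.\tag{2}$$

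By (1) and forward induction, every wire is within $k^{O(1)}/P$ of its value in $y^*(x)$. Choose $P$ so that this distance is at most $1/(20k)$.

By (1), the rewards and wire penalties contribute at most $k^{O(1)}$ to $\partial F/\partial x_{j,p}$, independently of $P$. The remaining term has derivative of modulus at least $P$ when $|x_{j,p}|\ge4$. After enlarging $P$, we therefore have $|x_{j,p}|<4$ for all $j,p$.

We obtain three facts for each stage $j<T$.

- If some $|x_{j,p}|<1$, then $g(\bar y_j)=g'(\bar y_j)=0$.
- If all $|x_{j,p}|\ge1$, then $t_{j,p,\sigma}$ is the indicator that $(j,\mathrm{sign}(x_j),p,\sigma)$ is marked.
- If all $|x_{j,p}|\ge2$, then $g(\bar y_j)=1$.

**Step 2: the point follows the path.** Suppose that $e_{j,p}x_{j,p}<2$ for some $(j,p)$. Choose such a pair with $j$ minimal, and write $e=e_{j,p}$ and $x=x_{j,p}$. We bound each contribution to $e\,\partial F/\partial x$.

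The rewards contribute exactly $-\Phi'(ex)=-1/10$. This is immediate for $j=1$. For $j>1$, it follows from minimality and the last two facts. The term $\frac P2(|x|-3)_+^2$ contributes at most zero. If $j=T$, there are no other contributions.

The address wire contributes $-eP\rho^{\rm adr}_{j,p}s'(x)$. This vanishes if $|x|\ge1$. Otherwise $g(\bar y_j)=0$, and (2) bounds it by $k^{O(1)}\xi$.

The gate wire contributes $-eP\rho^{\rm gate}_{j,p}\Psi'(x)$. Stationarity in that wire gives

$$\Big|P\rho^{\rm gate}_{j,p}-\frac{g'(\bar y_j)}k\sum_{p',\sigma}t_{j,p',\sigma}\Phi(\sigma x_{j+1,p'})\Big|\le\xi.$$

The subtracted expression is nonnegative. If $ex\ge0$, then $e\Psi'(x)\ge0$, so the contribution is at most $k^{O(1)}\xi$. If $ex<0$, the subtracted expression is zero. Indeed, either $g'(\bar y_j)=0$, or all $|x_{j,p'}|\ge1$ and $\mathrm{sign}(x_j)\ne e_j$. The contribution is again at most $k^{O(1)}\xi$.

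In total, $e\,\partial F/\partial x\le-1/10+k^{O(1)}\xi$. For a suitable $\xi=k^{-O(1)}$ this is less than $-\xi$, a contradiction. ∎

### A.3 Representation by Logistic Losses

A linear model has no fixed offsets, so we supply them through an extra variable $\tau$. For linear functionals $a_i$ and real numbers $b_i,c_i$, put

$$\tilde F(y,\tau)=\sum_ic_i\,l(a_i(y)+b_i\tau),\qquad \tilde F^+(y,\tau)=\sum_i|c_i|\,l(a_i(y)+b_i\tau).$$

**Lemma 5 (Logistic Representation).** *There are $\Gamma_0=k^{O(1)}$ and an integer $J\in[r,\Gamma_0r]$, both depending only on $k$, and a finite sum $\tilde F$ with the following properties.*

*(a) Each $Jc_i$ is an integer, and $b_i,c_i$ do not depend on $(A,B)$. The coefficients of $a_i$ on the wires $y^A$ depend only on $A$. Its other coefficients depend only on $B$.*

*(b) The dimension of $(y,\tau)$ is at most $\Gamma_0Tr$. For all $y$ and $\tau$,*

$$\sum_i|c_i|(1+|b_i|+b_i^2)\le\Gamma_0T,\qquad \sum_i|c_i|a_i(y)^2\le\Gamma_0\sum_v|y_v|^2,\qquad|\nabla_v\tilde F^+|\le\Gamma_0.$$

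*(c) $\tilde F(y,1)\ge-\Gamma_0T$ for all $y$.*

*(d) Let $\tau\in[1/2,3/2]$ and $0\le\mu\le1/\Gamma_0$. If $|\nabla_v\tilde F(y,\tau)+\mu y_v|\le1/\Gamma_0$ for all $v$, then $\mathrm{sign}(x_T)=e_T$.*

*Proof.* The function $F$ is the sum of $\frac P2\sum_v|y_v|^2$ and two kinds of terms.

- The first kind is $\frac P2\big((|x_{j,p}|-3)_+^2-x_{j,p}^2\big)$. Its derivative is Lipschitz and constant on each side of $[-3,3]$.
- The second kind is $\mathrm{avg}\,\varphi(W_1y,W_2y,W_3y)$. Here $\varphi$ is $10$-periodic in each argument, with derivatives through order six bounded by $k^{O(1)}$. Each $W_i$ is a linear map of norm $k^{O(1)}$.

There are $Tk^{O(1)}$ blocks and terms. Each block occurs in $k^{O(1)}$ terms, and each term involves $k^{O(1)}$ blocks.

Let $R$ be a large integer. The exponents in Steps 1–3 do not depend on $R$.

**Step 1: periodic terms.** Expand

$$\varphi(w)=\sum_{\nu\in\mathbb Z^3}\alpha_\nu\cos(\pi\nu\cdot w/5+\vartheta_\nu),\qquad |\alpha_\nu|\le k^{O(1)}(1+\|\nu\|)^{-6}.$$

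Discard the frequencies with $\|\nu\|>R$. View each remaining summand as a function of $\nu\cdot w$, and continue it by its tangent lines outside $[-R,R]$. Call the result $\varphi_R$.

We have $\sum_\nu|\alpha_\nu|\|\nu\|^2\le k^{O(1)}$ and $\mathbf 1\{|\nu\cdot w|>R\}\le\|\nu\|\|w\|/R$. Hence, for every $w$,

$$\|\nabla\varphi_R(w)\|\le k^{O(1)},\qquad\|\nabla\varphi_R(w)-\nabla\varphi(w)\|\le k^{O(1)}\frac{1+\|w\|}R.\tag{3}$$

**Step 2: quadratic terms.** Truncating a quadratic coordinate by coordinate would fail to control blocks with a few very large entries. We therefore spread each block out first.

Let $N_0$ be a power of two with $2r\beta R^2\le N_0<4r\beta R^2$. For each block length $d$, there is a map $G:\mathbb R^d\to\mathbb R^{N_0}$ such that $\|G^*G-I\|=O(1/R)$ and

$$|\mathbf 1_{\mathcal I}\,Gy|=O\big(\sqrt{\log R/R}\big)\,|y|$$

for every $y$ and every set $\mathcal I$ of at most $4N_0/R$ rows. To see this, take independent $N(0,1/d)$ entries. Apply the Gaussian singular value bound, with a union bound over the $\exp(O(N_0\log R/R))$ sets of rows.

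Let $h_R(t)$ equal $t^2/2$ on $[-R,R]$, continued by its tangent lines. Put $Q(y)=\mathrm{avg}\,h_R(Gy)$. If $|y|\le\sqrt R$, at most $4N_0/R$ entries of $Gy$ exceed $R$ in modulus. Since $\nabla Q(y)=G^*h_R'(Gy)$, for large $R$ we get

$$|\nabla Q(y)-y|\le R^{-1/3}|y|\qquad\text{when }|y|\le\sqrt R.\tag{4}$$

The function $Q$ is convex, so its derivative along a ray is nondecreasing. Thus, for all $y$,

$$\langle\nabla Q(y),y\rangle\ge\tfrac12|y|\min\{|y|,\sqrt R\}.\tag{5}$$

**Step 3: choice of $R$.** Obtain $F_R$ from $F$ by replacing each $\varphi$ with $\varphi_R$ and each $|y_v|^2/2$ with $Q(y_v)$. By (3) and (5), there is $G_0=k^{O(1)}$ such that

$$\langle\nabla_vF_R(y),y_v\rangle\ge|y_v|\big(\tfrac12\min\{|y_v|,\sqrt R\}-G_0\big).\tag{6}$$

Let $\mathcal B$ be the set where every $|y_v|\le2(G_0+1)$, and take $\sqrt R>2(G_0+1)$. On $\mathcal B$, (3) and (4) give $|\nabla_vF_R-\nabla_vF|\le k^{O(1)}R^{-1/3}$. Fix $R=k^{O(1)}$ so that this is at most $\xi/4$.

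**Step 4: logistic approximation.** The function $F_R$ is a sum of averages of univariate functions $f$ of linear forms. Each $f'$ is bounded and Lipschitz with constant $k^{O(1)}$, and is constant on each side of $[-R,R]$.

Take a grid $-R=t_0<t_1<\dots$ of spacing $\eta$ that ends at $R$. Replace $f(t)$ by

$$\tilde f(t,\tau)=f'(-R)\big(l(-t)-l(t)\big)+\eta\sum_{i\ge1}\big(f'(t_i)-f'(t_{i-1})\big)\,l\Big(\frac{t_i\tau-t}\eta\Big).$$

Here $l(-t)-l(t)=t$. For $\tau\ge1/2$, the $t$-derivative of $\eta\,l((t_i\tau-t)/\eta)$ differs from $\mathbf 1\{t/\tau\ge t_i\}$ by at most $e^{-|t/\tau-t_i|/(2\eta)}$. Summing over the grid gives

$$|\partial_t\tilde f(t,\tau)-f'(t/\tau)|\le k^{O(1)}\eta\qquad\text{for all real }t.$$

Choose $\eta=k^{-O(1)}$ small enough. Then round the outer coefficients to multiples of $1/J_0$, for a large enough integer $J_0=k^{O(1)}$. The resulting $\tilde F$ satisfies

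$$|\nabla_v\tilde F(y,\tau)-(\nabla_vF_R)(y/\tau)|\le\xi/4\tag{7}$$

for all $y$ and all $\tau\in[1/2,3/2]$.

**Step 5: verification.** Every average has a length that divides $N_0$, so we can take $J=J_0N_0$. The matrices $A$ and $B$ enter only through the forms $AHy^A$ and $BHy^B$. This proves (a).

Each term has been replaced by $k^{O(1)}$ averages of logistic losses, whose coefficients, offsets and operator norms are $k^{O(1)}$. This proves (b) for a large enough $\Gamma_0$.

For (c), integrate (6) and (7) along the segment from $0$ to $y$, with $\tau=1$. Each block contributes at least $-(G_0+1)^2$. Also $|\tilde F(0,1)|\le Tk^{O(1)}$.

For (d), put $y'=y/\tau$. By (7),

$$|\nabla_vF_R(y')+\mu\tau y'_v|\le\xi/4+1/\Gamma_0\le1.$$

Take the inner product with $y'_v$. Since $\mu\ge0$, inequality (6) shows that $y'\in\mathcal B$. Hence

$$|\nabla_vF(y')|\le\frac\xi2+\frac{1+3(G_0+1)}{\Gamma_0}\le\xi$$

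for a large enough $\Gamma_0$. Lemma 4 applies to $y'$, and dividing by $\tau$ preserves signs. ∎

## Appendix B: Proof of Theorem 2

**Parameters.** Let $k=\lceil(12/\gamma)\log_2(1/\delta)\rceil$, so that $r^\gamma\ge\delta^{-12}$. With $\Gamma_0$ and $J$ from Lemma 5, set

$$\Gamma=10^4\Gamma_0,\qquad n_0=\Big\lfloor\frac J{\delta^2\omega^2\Gamma^3}\Big\rfloor,\qquad E=\frac J{n_0},\qquad h=\sqrt{E\Gamma},\qquad T=\Big\lfloor\frac\omega{E\Gamma}\Big\rfloor.$$

For small $\delta$ we have $k\le\log^2(1/\delta)$. So $\Gamma$ is at most an absolute power of $\log(1/\delta)$, and a large enough $C$ ensures $\omega\le\Gamma^{-2}$. Moreover,

$$\delta^2\omega^2\Gamma^3\le E\le2\delta^2\omega^2\Gamma^3,\qquad \frac1{4\omega\delta^2\Gamma^4}\le T\le\delta^{-3},\qquad E\Gamma_0T\le10^{-4}\omega.\tag{8}$$

In particular, $T\le r^{1/4}$.

Let $\kappa=40\log(1/\delta)$. Choose nonnegative multiples $w_1,w_2$ of $1/n_0$ with

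$$200\omega\le w_1\le201\omega,\qquad |w_1/10+w_2\log2-\varepsilon|\le\delta^2.$$

This is possible because $\varepsilon\ge21\omega$ and $1/n_0\le\delta^2$. We have $w_2\le3\varepsilon/2\le3/8$.

**The dataset.** Fix a valid input $(A,B)$. The model is $\theta=(\vartheta,u)$, where $u$ is a scalar. A block $y_v$ of length $d_v$ corresponds to $\vartheta_v=hy_v/\sqrt{d_v}$, so that $\|\vartheta_v\|=h|y_v|$. Put $\tau=10u$. The passive party owns the coordinates of the wires $y^A$. The active party owns all other coordinates.

There are $n=4n_0$ samples.

1. For each term $i$ of $\tilde F$, include $J|c_i|$ positive samples with prediction $a_i(y)+b_i\tau$. Put them in group $a$ if $c_i>0$, and in group $b$ otherwise.
2. Include $w_1n_0$ positive samples in group $a$ with prediction $-u$, and $w_1n_0$ in group $b$ with prediction $u$.
3. Include $w_2n_0$ positive samples in group $b$ with prediction $\kappa u$.
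4. Add positive samples with zero features until $|\mathcal N^a|=|\mathcal N^b|=n_0$.
5. Include $n_0$ negative samples in each group, with prediction $-u$.

Each prediction is linear in $\theta$ and so defines a feature vector. By (8), item 1 uses at most $\omega n_0$ samples, so item 4 is possible. By Lemma 5(a), each party can compute its features from its own matrices, and the labels and groups are fixed. We also have $m\le\Gamma_0Tr\le n\le r\delta^{-4}$.

In either group, item 1 contributes to the mean squared prediction at most

$$E\sum_i|c_i|\big(a_i(y)+10b_iu\big)^2\le\frac{2\Gamma_0}\Gamma\|\vartheta\|^2+200E\Gamma_0T\,u^2.$$

Items 1 and 2 together therefore contribute at most $\|\theta\|^2/4$. Item 3 contributes $w_2\kappa^2u^2\le Su^2/2$ when $C$ is large. The negative samples have mean squared prediction $u^2$. Thus Assumption 1 holds.

The constraint and the objective are

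$$D=w_1u+w_2\big(\log2-l(\kappa u)\big)+\Delta,\qquad \Delta=E\big(\tilde F(y,\tau)-\tilde F(0,0)\big),$$

$$L=\tfrac12\|\theta\|^2+\tfrac12l(u)+\tfrac{w_1}4\big(l(u)+l(-u)\big)+\tfrac{w_2}4l(\kappa u)+\Delta^++\text{const},$$

where $\Delta^+=\frac E4\tilde F^+(y,\tau)$.

**Global estimates.** Lemma 5(b), (c) and (8) give

$$|\partial_u\Delta|\le\omega,\qquad|\partial_u\Delta^+|\le\omega,\qquad\Delta\ge-\omega(1+|u|).\tag{9}$$

The logistic loss satisfies $l\ge0$ and $0\le l(z)-zl'(z)\le\log2$. Applying this to each term gives

$$\vartheta^T\nabla_\vartheta\Delta\ge\Delta-\omega(1+|u|),\qquad\vartheta^T\nabla_\vartheta\Delta^+\ge-\omega(1+|u|).\tag{10}$$

Put $\varrho(u)=w_2\kappa/(1+e^{\kappa u})\ge0$. Then

$$199\omega+\varrho(u)\le\partial_uD\le202\omega+\varrho(u).\tag{11}$$

In particular, the instance is $\omega$-regular.

**Every stationary pair has a large multiplier.** Consider any $\delta$-stationary pair, and put $\lambda=\lambda_1-\lambda_2$. Definition 1 implies $D\le\varepsilon+\delta$. If $u\ge3/20$, then (9) would give

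$$D\ge\varepsilon-2\delta^2+200\omega(u-\tfrac1{10})-\omega(1+u)>\varepsilon+\delta.$$

Hence $u<3/20$.

In this range, $u+l'(u)/2\le-0.08$. For small $\delta$, it follows that $\partial_uL\le-0.07-\varrho(u)/4$. Stationarity in $u$ and (11) give

$$\lambda\ge\frac{0.06+\varrho(u)/4}{202\omega+\varrho(u)}\ge\frac14.\tag{12}$$

Thus $\lambda_1>\delta$, and Definition 1 forces $D\ge\varepsilon-\delta$.

Next, take the inner product of the stationarity condition in $\vartheta$ with $\vartheta$. By (10),

$$\lambda\big(\Delta-\omega(1+|u|)\big)\le\omega(1+|u|)+\delta\|\vartheta\|-\|\vartheta\|^2\le\omega(1+|u|)+\frac{\delta^2}4.$$

Since $\lambda\ge1/4$, we get $\Delta\le6\omega(1+|u|)$. If $u\le1/20$, this would give

$$D\le\varepsilon+\delta^2-200\omega(\tfrac1{10}-u)+6\omega(1+|u|)<\varepsilon-\delta.$$

Therefore $1/20<u<3/20$, that is, $\tau\in(1/2,3/2)$. In this range $\varrho(u)\le\kappa\delta^2\le\omega$, and (12) improves to

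$$\lambda\ge\frac1{4000\,\omega}.\tag{13}$$

**Every stationary pair reveals the path.** Stationarity in the block $\vartheta_v$ reads

$$\Big|\frac{\lambda E}h\nabla_v\tilde F+\frac E{4h}\nabla_v\tilde F^++hy_v\Big|\le\delta.$$

Divide by $\lambda E/h$, and use Lemma 5(b), (8), (13) and $\omega\le\Gamma^{-2}$. We obtain

$$\Big|\nabla_v\tilde F+\frac\Gamma\lambda y_v\Big|\le\frac{\Gamma_0}{4\lambda}+\frac\delta\lambda\sqrt{\frac\Gamma E}\le1000\,\Gamma_0\omega+\frac{4000}\Gamma\le\frac1{\Gamma_0}.$$

Also $0<\Gamma/\lambda\le4000/\Gamma\le1/\Gamma_0$. Lemma 5(d) gives $\mathrm{sign}(x_T)=e_T$. The active party can read these signs from its own block of the model.

**Reduction.** Suppose that a protocol with $R'$ rounds and at most $n^{2-\gamma}$ bits succeeds with probability at least $2/3$ on all these instances. Let one player simulate the passive party. Let the other simulate the server and the active party, and announce $\mathrm{sign}(x_T)$ at the end.

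The resulting protocol finds $e_T$ with probability at least $2/3$ on every valid input. It uses at most $2R'+1$ messages. For small $\delta$, its number of bits is at most

$$n^{2-\gamma}+k\le r^{2-\gamma}\delta^{-8}+k\le r^2\delta^4+k\le\frac{c\,r^2}{k^2T}.$$

Lemma 3 implies $2R'+1>cT$. By (8), $R'=\Omega(\omega^{-1}\delta^{-2}\Gamma^{-4})$, which proves the theorem. ∎
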